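# A one-stage consistency proof for network models with covariates and many node parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Yan studied a moment estimator for weighted networks with degree heterogeneity and homophily, and derived its consistency from two nested Newton–Kantorovich arguments. We obtain their theorem from one contraction and three short lemmas, with a weaker growth condition and a sharper homophily bound. We also make explicit two requirements that their proof uses and their statement omits, and show by examples that neither can simply be dropped.

## 1 Introduction

The $\beta$-model describes degree heterogeneity by giving each node its own parameter. Chatterjee, Diaconis and Sly (2011) showed that a single network determines all these parameters consistently. Graham (2017) added edge covariates to capture homophily, and Yan, Jiang, Fienberg and Leng (2019) treated directed networks. Wang, Zhang and Yan (2022), hereafter WZY, allowed general edge distributions and diverging parameters. Their main result, Theorem 1, gives the existence of a moment estimator and separate rates for the degree parameter $\beta$ and the homophily parameter $\gamma$.

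WZY first solve for $\beta$ at each fixed $\gamma$ and then solve a profiled equation for $\gamma$. Their nine lemmas include a bound on second derivatives of the implicit map $\gamma\mapsto\hat\beta_\gamma$ and a stochastic expansion of $\hat\beta_{\gamma^*}$. They also quote an entrywise approximation of the inverse Jacobian and an inequality of Hillar, Lin and Wibisono (2012). We know of no simpler proof at this generality. The recent bipartite extension of Wu, Wang and Yan (2026) keeps the two stages.

We linearize all the equations at the true parameter and eliminate $\beta$ afterwards. The elimination is then a weighted least squares calculation, and no implicit function appears. One fixed-point equation yields existence and the rate for $\beta$, and its last $p$ rows yield the faster rate for $\gamma$. We need no approximate inverse, and we prove the required form of the Hillar–Lin–Wibisono inequality in a few lines. Beyond elementary inequalities, we quote only Bernstein's inequality and the contraction mapping theorem.

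The general devices are known. Iteration with a frozen Jacobian is classical (Ortega and Rheinboldt, 1970), and Ravikumar et al. (2011) used such a fixed-point map for $\ell_\infty$ error bounds. Related arguments appear for paired comparisons in Chen (2023) and Han, Luo and Xu (2026), and for panel fixed effects in Czarnowske and Stammann (2026). Partialling out regressors goes back to Frisch and Waugh (1933). The resulting residual covariates appear in Fernández-Val and Weidner (2016) and in WZY's treatment of asymptotic normality.

Sections 2 and 3 describe the model and the estimator. Section 4 states the theorem and compares it with the printed version. Section 5 treats three edge distributions, and Section 6 concludes. The complete proof is in the Appendix.

## 2 Covariate-assisted $\beta$-model

Consider an undirected network without self-loops on $n\ge3$ nodes. Each of the $N=n(n-1)/2$ pairs has a nonrandom covariate $z_{ij}\in\mathbb R^p$, where $p$ is fixed. The weights $a_{ij}=a_{ji}$, $i<j$, are independent, with
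$$
a_{ij}\sim f(\cdot\mid\pi_{ij}),\qquad \pi_{ij}=\beta_i+\beta_j+z_{ij}^\top\gamma,\qquad \mathbb E a_{ij}=\mu(\pi_{ij}).
$$
The family $f$ is known. We write $\theta=(\beta^\top,\gamma^\top)^\top$ and $d_i=\sum_{j\ne i}a_{ij}$. A star marks true values.

## 3 Parameter estimation

Let $T\in\mathbb R^{N\times n}$ have rows $(e_i+e_j)^\top$, let $Z\in\mathbb R^{N\times p}$ have rows $z_{ij}^\top$, and put $X=(T\ \ Z)$. Regard $a$ and $\pi=X\theta$ as vectors in $\mathbb R^N$, and let $\mu$ act entrywise. The moment estimator $\hat\theta$ matches the degrees $d=T^\top a$ and the statistics $Z^\top a$ to their expectations. That is, it solves
$$
X^\top\{\mu(X\theta)-a\}=0. \tag{1}
$$

Any two solutions satisfy $(X\theta-X\theta')^\top\{\mu(X\theta)-\mu(X\theta')\}=0$. Our assumptions give $X$ full column rank, so the solution is unique when $\mu$ is strictly monotone. If $\mu$ is strictly monotone only on an interval around each $\pi^*_{ij}$, then $\hat\theta$ means the unique solution whose indices lie in those intervals.

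## 4 Asymptotic properties

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. Let $\xi=a-\mathbb Ea$ and $D=\operatorname{diag}\{\mu'(\pi^*_{ij})\}$, and define
$$
V=(v_{ij})=T^\top DT,\qquad S=\operatorname{diag}(1/v_{ii}),\qquad H=Z^\top DZ-Z^\top DTV^{-1}T^\top DZ.
$$
These are WZY's matrices $V,S,H$ at the true parameter. The following assumptions are all among theirs.

**Assumption 1.** There is a constant $C_z$ with $\|z_{ij}\|_\infty\le C_z$ for all pairs.

**Assumption 2.** The errors are sub-exponential: $(\mathbb E|\xi_{ij}|^k)^{1/k}\le h_nk$ for all $k\ge1$.

**Assumption 3.** The function $\mu$ is twice continuously differentiable. There are positive numbers $b_{n0},b_{n1},b_{n2},\epsilon_{n1},\epsilon_{n2}$ such that
$$
b_{n0}\le\mu'(\pi_{ij})\le b_{n1},\qquad |\mu''(\pi_{ij})|\le b_{n2}
$$
whenever $\|\beta-\beta^*\|_\infty\le\epsilon_{n1}$ and $\|\gamma-\gamma^*\|_\infty\le\epsilon_{n2}$. The matrix $H$ is positive definite.

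A decreasing $\mu$ is covered by replacing $(a,\mu)$ with $(-a,-\mu)$. Constants $C,C_0,C_1$ depend only on $p$ and $C_z$, and $C$ may change from line to line.

### 4.1 Consistency

Let $\kappa_n$ be any upper bound for $n^2\|H^{-1}\|_\infty$. WZY's $\kappa_n$, a supremum over a neighborhood, is one choice. As in their paper, put
$$
\sigma_n^2=n^2\|(V^{-1}-S)\operatorname{Cov}(d)(V^{-1}-S)\|_{\max}.
$$
Their rates for $\hat\beta$ and $\hat\gamma$ are, respectively,
$$
r_n=\frac{h_n}{b_{n0}}\sqrt{\frac{\log n}{n}},\qquad
\delta_n=\frac{\kappa_nb_{n1}\log n}{n}\left(\frac{h_n^2b_{n2}}{b_{n0}^3}+\sigma_n\right).
$$
We also use
$$
\rho_n=\frac{b_{n1}}{b_{n0}},\qquad
\lambda_n=\sqrt{\frac{\kappa_n}{b_{n0}}},\qquad
s_n=\frac{\log n}{n}\min\{h_n\lambda_n,\ \kappa_nb_{n1}\sigma_n\},\qquad
t_n=r_n+\rho_ns_n.
$$
In the linearized equations, $s_n$ will bound the error in $\gamma$ and $t_n$ the error in $\theta$.

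**Theorem 1.** *There is a constant $C_0$ with the following property. Let Assumptions 1–3 hold with $\epsilon_{n1}\ge C_0t_n$, and let*
$$
\frac{\kappa_n^2b_{n1}^4b_{n2}}{b_{n0}^3}\left(\frac{b_{n2}h_n^2}{b_{n0}^3}+\sigma_n\right)=o\left(\frac n{\log n}\right). \tag{2}
$$
*Then, with probability tending to one, $\hat\theta$ exists and*
$$
\|\hat\gamma-\gamma^*\|_\infty\le C(s_n+\lambda_nb_{n2}r_n^2)=O(\delta_n),\qquad
\|\hat\theta-\theta^*\|_\infty\le Ct_n. \tag{3}
$$
*In particular, both errors are $o_p(1)$ when $\epsilon_{n1}\to0$, as WZY assume. Moreover $t_n=O(r_n)$, and hence $\|\hat\beta-\beta^*\|_\infty=O_p(r_n)$, if either*
$$
\text{(a)}\ \ \rho_n\delta_n=O(r_n)\qquad\text{or}\qquad\text{(b)}\ \ \kappa_nb_{n1}^2/b_{n0}=O(n/\log n).
$$
*All conclusions remain true if (2) is replaced by the weaker condition*
$$
\eta_n:=\rho_n\lambda_nb_{n2}t_n\to0. \tag{4}
$$

### 4.2 Comparison with the printed statement

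Condition (2) and the rates $r_n,\delta_n$ are exactly those of WZY. Their statement says only that the radii tend to zero, but their proof uses two further facts.

First, the Kantorovich balls must lie inside the neighborhoods. So $\epsilon_{n1}$ must exceed a suitable multiple of $r_n$, and $\delta_n=O(\epsilon_{n2})$.

Second, the proof of their Lemma 6 restricts $\epsilon_{n2}$ in order to absorb a term of order $nb_{n1}\epsilon_{n2}$ into $O(h_n\sqrt{n\log n})$. This means $\rho_n\epsilon_{n2}=O(r_n)$.

Together these give (a), and under (a) our radius condition only asks that $\epsilon_{n1}$ exceed a suitable multiple of $r_n$. Thus Theorem 1 contains their theorem under the conventions of its proof.

It also needs less. Existence and the rate for $\hat\gamma$ require neither (a) nor (b). The first term on the left of (2) equals $(\kappa_nb_{n1}^2/b_{n0})^2(h_nb_{n2}/b_{n0}^2)^2$, so (b) follows from (2) whenever $h_nb_{n2}/b_{n0}^2\ge\sqrt{\log n/n}$.

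Without any such conventions the printed statement is false, as two examples show. In both, $p=1$, $n$ is even and $a_{ij}\sim N(\mu(\pi_{ij}),1)$. The vector $w\in\mathbb R^N$ alternates between $1$ and $-1$ along a Hamiltonian cycle and vanishes elsewhere. Hence $T^\top w=0$ and $\|w\|_2^2=n$.

**Example 1 (the radii cannot be arbitrarily small).** Take $Z=w$ and $\mu'(x)=(2+\sin x)/(1+x^2)$. Then $\mu$ is bounded and $\mu''$ has arbitrarily large zeros. Choose a zero $x_n$ with $\mu(x_n)\ge\sup\mu-1/n$, and set $\beta_i^*=x_n/2$ and $\gamma^*=0$. For each $n$, shrinking the radii sends $b_{n2}$ to zero while the other factors in (2) stay bounded. So (2) holds for small enough radii. Yet $d_1-\mathbb Ed_1\ge1$ with probability tending to $1/2$. On that event $d_1>(n-1)\sup\mu$, and (1) has no solution.

**Example 2 ($t_n$ cannot always be replaced by $r_n$).** Take $\mu(x)=x$, $Z=\mathbf 1_N+n^{-1/4}w$ and both radii equal to $1/\log n$. Then $b_{n0}=b_{n1}=1$, $H=n^{1/2}$, $\kappa_n=n^{3/2}$ and $t_n=O(n^{-1/4}\log n)$. Condition (2) holds for small enough $b_{n2}$. The estimator is least squares, so
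$$
\hat\gamma-\gamma^*\sim N(0,n^{-1/2}),\qquad
\hat\beta-\beta^*=V^{-1}T^\top\xi-\tfrac12(\hat\gamma-\gamma^*)\mathbf 1_n.
$$
Each coordinate of $V^{-1}T^\top\xi$ has variance $O(1/n)$. Thus $\hat\beta_1-\beta_1^*$ has order $n^{-1/4}\gg r_n$, and the second bound in (3) is sharp up to a logarithm.

## 5 Applications

Let $q_n=\max_{i<j}|\pi_{ij}^*|$ and take both radii equal to $1/(1+q_n)$. Put $M_n=\kappa_nb_{n1}^2b_{n2}^2h_n^2/b_{n0}^5$. The three models considered by WZY admit the following choices, up to constant factors.

| Model | $\mu(x)$ | $b_{n0}$ | $b_{n1},b_{n2},h_n$ | $M_n$ |
|---|---|---|---|---|
| Logistic | $e^x/(1+e^x)$ | $e^{-q_n}$ | $1$ | $\kappa_ne^{5q_n}$ |
| Poisson | $e^x$ | $e^{-q_n}$ | $e^{q_n}$ | $\kappa_ne^{11q_n}$ |
| Probit | $\Phi(x)$ | $e^{-q_n^2/2}$ | $1$ | $\kappa_ne^{5q_n^2/2}$ |

**Corollary 1.** *In each of these models, let Assumption 1 hold, let $H$ be positive definite, and let $M_n=o(n/\log n)$. Then $\hat\theta$ exists with probability tending to one, and*
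$$
\|\hat\gamma-\gamma^*\|_\infty=O_p\left(\frac{M_n^{1/2}\log n}{n}\right),\qquad
\|\hat\beta-\beta^*\|_\infty=O_p(r_n)=o_p(1).
$$

For comparison, in the logistic model (2) requires $\kappa_n^2e^{6q_n}=o(n/\log n)$.

## 6 Discussion

The proof evaluates $V$ and $H$ only at the true parameter and uses two derivatives of $\mu$. Randomness enters only through Lemma 3 below, so the argument applies to dependent edges whenever the two bounds of that lemma hold. We have not revisited WZY's results on asymptotic normality.

## 7 Appendix

We drop the subscript $n$, writing $b_0$ for $b_{n0}$ and so on.

### 7.1 Preliminaries

We use Bernstein's inequality in the following form (Vershynin, 2012, Corollary 5.17). If $Y_1,\dots,Y_m$ are independent, centered and satisfy the moment bound of Assumption 2, then for an absolute $c>0$ and all $x\ge0$,
$$
\mathbb P\Big(\Big|\sum_kY_k\Big|\ge x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{mh^2},\frac xh\Big\}\Big). \tag{5}
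$$

The first lemma is the inequality of Hillar, Lin and Wibisono (2012) without its sharp constant. We combine a quadratic-form bound, which they also note, with the largest-coordinate argument of Varah (1975).

**Lemma 1.** *The matrix $V$ is positive definite and $\|V^{-1}\|_\infty\le2/\{(n-2)b_0\}$.*

*Proof.* Let $x\ne0$, $y=Vx$ and $m=\sum_ix_i$. Then
$$
x^\top y=\sum_{i<j}v_{ij}(x_i+x_j)^2\ge b_0\{(n-2)\|x\|_2^2+m^2\}>0.
$$
By the arithmetic–geometric mean and Cauchy–Schwarz inequalities,
$$
2b_0\sqrt{n-2}\,\|x\|_2|m|\le x^\top y\le\sqrt n\,\|x\|_2\|y\|_\infty,
$$
so $b_0|m|\le\|y\|_\infty$. Changing the sign of $x$ if necessary, choose $i$ with $x_i=\|x\|_\infty$. Every $x_i+x_j$ is then nonnegative, and
$$
\|y\|_\infty\ge\sum_{j\ne i}v_{ij}(x_i+x_j)\ge b_0\{(n-2)x_i+m\}\ge(n-2)b_0\|x\|_\infty-\|y\|_\infty.\qquad\square
$$

### 7.2 Error bounds for the linearized equations

Define the residual covariates $\tilde Z$ and two linear maps on $\mathbb R^N$ by
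$$
\tilde Z=Z-TV^{-1}T^\top DZ,\qquad G=H^{-1}\tilde Z^\top,\qquad
Ly=\begin{pmatrix}V^{-1}T^\top(y-DZGy)\\ Gy\end{pmatrix}.
$$
By construction, $T^\top D\tilde Z=0$ and $\tilde Z^\top D\tilde Z=\tilde Z^\top DZ=H$. Since $XL=TV^{-1}T^\top+\tilde ZG$, we get $T^\top DXL=T^\top$ and $\tilde Z^\top DXL=\tilde Z^\top$. The columns of $T$ and $\tilde Z$ span those of $X$, so
$$
X^\top DXL=X^\top. \tag{6}
$$

**Lemma 2.** *Each row $G_k$ of $G$ satisfies $\|G_k\|_2\le\lambda/n$. Moreover,*
$$
\|G\|_\infty\le\lambda,\qquad C_zb_1\lambda\ge1,\qquad\|L\|_\infty\le C\rho\lambda,
$$
*and for every $y\in\mathbb R^N$,*
$$
\|Ly\|_\infty\le C\left(\frac{\|T^\top y\|_\infty}{nb_0}+\rho\|Gy\|_\infty\right). \tag{7}
$$

*Proof.* From $GDG^\top=H^{-1}$ we get $b_0\|G_k\|_2^2\le(H^{-1})_{kk}\le\kappa/n^2$. Hence $\|G_k\|_2\le\lambda/n$ and $\|G_k\|_1\le\sqrt N\lambda/n\le\lambda$. From $GDZ=I_p$ we get $1\le\|G_1\|_1b_1C_z\le C_zb_1\lambda$.

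Inequality (7) follows from Lemma 1, the bound $\|T^\top DZ\|_\infty\le npC_zb_1$ and $\rho\ge1$. It gives $\|L\|_\infty\le C(1/b_0+\rho\lambda)$, and $1/b_0\le C_z\rho\lambda$. $\square$

**Lemma 3.** *With probability $1-O(\log^{-2}n)$, we have $\|G\xi\|_\infty\le s$ and $\|L\xi\|_\infty\le C_1t$.*

*Proof.* By (5) and a union bound over the nodes, $\|T^\top\xi\|_\infty\le Ch\sqrt{n\log n}$ with probability at least $1-2/n$. In view of (7) and Chebyshev's inequality, it remains to bound the standard deviations:
$$
\operatorname{sd}(G_k\xi)\le\frac Cn\min\{h\lambda,\ \kappa b_1\sigma\},\qquad k=1,\dots,p.
$$
The first bound follows from $\operatorname{Var}(\xi_{ij})\le4h^2$ and $\|G_k\|_2\le\lambda/n$.

For the second, put $\zeta=(V^{-1}-S)T^\top\xi$. By the definition of $\sigma$, each $\operatorname{sd}(\zeta_i)\le\sigma/n$, so
$$
\sum_iv_{ii}\operatorname{sd}(\zeta_i)\le nb_1\sigma. \tag{8}
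$$
The vector $v=(v_{11},\dots,v_{nn})^\top$ satisfies $V^{-1}v=\frac12\mathbf 1_n$ and $Sv=\mathbf 1_n$. Thus $v^\top\zeta=-\sum_{i<j}\xi_{ij}$, and (8) gives
$$
\sum_{i<j}\operatorname{Var}(\xi_{ij})\le(nb_1\sigma)^2. \tag{9}
$$

Now let $z$ be a column of $Z$ and put $u=T^\top Dz$, so that $|u_i|\le C_zv_{ii}$. The corresponding entry of $\tilde Z^\top\xi$ is
$$
z^\top\xi-u^\top V^{-1}T^\top\xi=(z-TSu)^\top\xi-u^\top\zeta.
$$
Since $\|z-TSu\|_\infty\le3C_z$, (9) and (8) bound its standard deviation by $4C_znb_1\sigma$. Multiplying by $\|H^{-1}\|_\infty\le\kappa/n^2$ gives the second bound. $\square$

### 7.3 Proofs for Theorem 1 and Corollary 1

*Proof of Theorem 1.* Assume (4) for now, and work on the event of Lemma 3.

**Existence.** On the cube $\mathcal B=\{\Delta\in\mathbb R^{n+p}:\|\Delta\|_\infty\le2C_1t\}$, define
$$
R(\Delta)=\mu(\pi^*+X\Delta)-\mu(\pi^*)-DX\Delta,\qquad\Psi(\Delta)=L\{\xi-R(\Delta)\}.
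$$
Take $C_0=(2+pC_z)C_1$, so that $\|X\Delta\|_\infty\le2C_0t\le2\epsilon_1$ on $\mathcal B$. Varying only $\beta_i$ and $\beta_j$ in Assumption 3 shows that $|\mu''|\le b_2$ within distance $2\epsilon_1$ of $\pi_{ij}^*$. Hence $|\mu'(\pi^*_{ij}+x)-\mu'(\pi^*_{ij})|\le2C_0b_2t$ for $|x|\le2C_0t$, and
$$
\|R(\Delta)-R(\Delta')\|_\infty\le Cb_2t\,\|\Delta-\Delta'\|_\infty,\qquad\Delta,\Delta'\in\mathcal B. \tag{10}
$$

By Lemma 2, $\Psi$ has Lipschitz constant at most $C\rho\lambda b_2t=C\eta$, which is below $1/2$ for large $n$. Also $\|\Psi(0)\|_\infty=\|L\xi\|_\infty\le C_1t$. So $\Psi$ is a contraction of $\mathcal B$ into itself, and it has a fixed point
$$
\Delta=L\{\xi-R(\Delta)\}. \tag{11}
$$
Multiplying by $X^\top DX$ and using (6) gives $X^\top\{DX\Delta+R(\Delta)-\xi\}=0$. This is (1) at $\hat\theta=\theta^*+\Delta$, and $\|\hat\theta-\theta^*\|_\infty\le2C_1t$.

**The rate for $\hat\gamma$.** The last $p$ rows of (11) read $\hat\gamma-\gamma^*=G\xi-GR(\Delta)$. Apply (10) with $\Delta'=0$, together with $t^2\le2r^2+2\rho st$, to get
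$$
\|\hat\gamma-\gamma^*\|_\infty\le s+C\lambda b_2t^2\le s+2C\lambda b_2r^2+2C\eta s.
$$
Since $\eta\to0$, this is the first inequality in (3).

**Translation to WZY's quantities.** Lemma 2 gives $\lambda\le C_zb_1\lambda^2=C_z\kappa\rho$. Put $\bar s=\kappa b_1\sigma\log n/n$, so that $s\le\bar s$. Then $\delta=\kappa\rho b_2r^2+\bar s$, whence $s+\lambda b_2r^2=O(\delta)$. Condition (2) says exactly that
$$
(\kappa\rho^2b_2r)^2+\kappa\rho^3b_2\bar s\to0.
$$
It therefore implies $\eta\le C_z\kappa\rho^2b_2(r+\rho\bar s)\to0$, which is (4). Finally,
$$
\rho s\le\rho\delta\qquad\text{and}\qquad\rho s\le\frac{\rho h\lambda\log n}{n}=r\left(\frac{\kappa b_1^2\log n}{b_0n}\right)^{1/2},
$$
so either (a) or (b) gives $t=O(r)$. $\square$

*Proof of Corollary 1.* In each row of the table, $hb_2/b_0^2$ is bounded away from zero. Hence (b) holds, $t=O(r)$, and $s\le h\lambda\log n/n=O(\lambda b_2r^2)$. Also $\eta=O(\rho\lambda b_2r)=O(\sqrt{M\log n/n})\to0$. Lemma 2 gives $t\le C_z\eta b_0/b_2=o(1/(1+q))$, so the radius condition holds for large $n$. Theorem 1 applies, and $\lambda b_2r^2=(h/b_1)M^{1/2}\log n/n$ with $h/b_1$ bounded. $\square$
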